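\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Feas}{Feas}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{From Partial to Total Valuations for Temporal Logic\\
over Linear Constraint Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounded verification of CLTLB($\D$) selects an infinite sequence of
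constraints, called a symbolic model, but gives values to the variables only
up to a bound $k$. This paper determines when such partial valuations
guarantee a total one, for linear constraints on finitely many variables that
all range over $\Z$, all over $\Q$, or all over $\R$. A symbolic model,
periodic or not, has a total valuation if and only if, for every $k$, it has a
valuation up to $k$ that can be extended to each finite bound. It follows
that, over a finite alphabet of constraints, the symbolic models with a total
valuation form a $\Pi^0_3$ set. Two variables and two letters already give a
$\Pi^0_3$-complete one. If integer and real variables are mixed and strict
inequalities are allowed, the criterion fails and the set can be
$\Sigma^1_1$-complete.
\end{abstract}

\section{Introduction}

The logic CLTLB($\D$) of Bersani et al.\ \cite{BFM10} enriches linear temporal
logic with past operators (PLTLB) by constraints, taken from a system $\D$, on
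the values of variables at nearby instants. A model has two parts: a
\emph{symbolic model}, which says which constraints hold at each instant, and
a valuation that makes them hold. The method of \cite{BFM10} keeps the first
part infinite and asks an SMT solver for the second only up to a bound $k$.
These partial valuations can mislead: the formula
$\mathbf{G}(x\ge0\wedge\X x=x-1)$ has one for every $k$, and it has no model.
The infinite behavior of variables is left in \cite{BFM10} for future work. It
is now well understood for order constraints. For full linear arithmetic we
know of results only on periodic symbolic models.

We characterize, for linear arithmetic and arbitrary symbolic models, when a
total valuation exists. Call a partial valuation \emph{persistent} if it can
be extended to every finite bound, possibly in a different way for each bound.
Suppose that all variables range over $\Z$, or all over one subfield of $\R$.
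The main result (Theorem~\ref{thm:main}) is that a symbolic model has a total
valuation exactly when it has a persistent valuation of every length. These
valuations need not agree with one another. K\"onig's lemma does not apply,
since a state may have infinitely many successors, and a persistent valuation
may have no persistent extension at all. The key fact is that, for non-strict
constraints on states of dimension $d$ over $\Z$ or $\R$, this last failure
occurs at no more than $d$ instants (Theorem~\ref{thm:closed}).

The criterion replaces a quantifier over infinite sequences by three
quantifiers over bounded satisfiability checks. Over a finite alphabet, it
lowers the complexity of the set of symbolic models with a total valuation
from the evident bound $\Sigma^1_1$ to $\Pi^0_3$. We show that this level is
attained, so linear arithmetic is strictly more complex in this respect than
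order constraints. We also show that no Borel characterization exists for
mixed integer and real arithmetic with strict inequalities, for polynomial
constraints over $\R$, or for branching time. The results are structural and
do not give a decision procedure. Over $\Z$ there can be none, even for
constant symbolic models \cite{KOW27,ZZG26}.

Section~\ref{sec:art} reviews earlier work, and Section~\ref{sec:logic} gives
the definitions. Section~\ref{sec:closed} treats non-strict constraints, which
include all integer ones. Section~\ref{sec:crit} adds strict constraints and
rational values, and proves the criterion. Section~\ref{sec:compl} determines
its complexity, Section~\ref{sec:limits} shows where it stops holding, and
Section~\ref{sec:concl} concludes.

\section{State of the art}\label{sec:art}

Symbolic models for constraint LTL were studied by Demri and D'Souza
\cite{DD07}. Over $(\Q,<,=)$, local consistency already guarantees a total
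valuation. Over $(\Z,<,=)$ it does not, and they give a condition that is
necessary and sufficient for ultimately periodic symbolic models. A condition
of this kind is used in \cite{BFM14} to make bounded satisfiability checking
complete for order and periodicity constraints. Satisfiability of formulae
becomes $\Sigma^1_1$-hard as soon as difference constraints are allowed
\cite{DG09}.

For order constraints the aperiodic case is also known. A countable system of
constraints $x<y$ has an integer solution exactly when it is acyclic and the
chains between any two given variables have bounded length \cite{CKL16}. Over
$(\N,<)$, the satisfiable constraint sequences are recognized by a
deterministic max-automaton \cite{EFK21}, and therefore form a Boolean
combination of $\Sigma^0_2$ sets \cite{Boj11}. These arguments follow paths in
a constraint graph, which has no direct counterpart when a constraint relates
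three or more values.

The closest result concerns one linear constraint loop over the integers, that
is, a constant symbolic model. Wang and Tan \cite[Theorem~44]{WT26} proved, in
a quantitative form, that a state with arbitrarily long runs has an infinite
run. Zhao, Zhao and Gan \cite[Lemma~7]{ZZG26} give a short proof of the
qualitative statement, and show that nontermination of such loops is
$\Sigma^0_2$-complete. Undecidability was also proved by Karimov, Ouaknine and
Worrell \cite{KOW27}.

Our Lemma~\ref{lem:succ} uses an idea of \cite{WT26,ZZG26}: splice a run, and
repair the violated inequalities by adding solutions of the homogeneous
system. The proof in \cite{ZZG26} obtains these solutions by shifting in time.
This is impossible when the constraints vary, and the statement itself is then
false. We replace shift invariance by a dimension count that isolates the
exceptional instants. Rational values require a second argument. Both
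arguments follow the classical Mittag-Leffler pattern of waiting for
decreasing images to stabilize. We recover the qualitative theorem on loops as
a special case, but not the quantitative bounds of \cite{WT26}.

\section{Symbolic Models over Linear Constraint Systems}\label{sec:logic}

An \emph{arithmetic temporal term} is an expression $\X^jx$ or $\Y^jx$. It
denotes the value of the variable $x$, respectively, $j$ instants later or
earlier. Formulae of CLTLB($\D$) are built with the Boolean connectives and
the operators $\X,\Y,\mathbf{U},\mathbf{S}$ from propositional letters and
atomic constraints on such terms \cite{BFM10}. In this paper the atomic
constraints are $a_1\varphi_1+\dots+a_n\varphi_n\ge c$, where the $\varphi_i$
are terms and $a_i,c\in\Z$. Equations are conjunctions of these, and strict
inequalities are their negations.

A formula $\phi$ is satisfiable exactly when some sequence of truth
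assignments to its atoms satisfies $\phi$ as a PLTLB formula and is induced by
a valuation of the variables. We study the second requirement, in the
following normal form.

\begin{definition}
A \emph{state space} of dimension $d$ is either $S=\F^d$, for a subfield $\F$
of $\R$, or $S=\Z^a\times\R^b$ with $a+b=d$. A \emph{row} is an inequality
$\ell(x,x')\ge c$ or $\ell(x,x')>c$ on two states, where $\ell$ is a linear
form with integer coefficients. The constant $c$ lies in $\F$ in the first
case and in $\R$ in the second. A \emph{letter} is a finite set of rows, and a
\emph{symbolic model} is an infinite sequence $\rho=\rho_0\rho_1\cdots$ of
letters. It is \emph{closed} if it has no strict row.
\end{definition}

We do not require $\rho$ to be periodic or computable, or to use finitely many
different letters. Over $\Z^d$ we may always take $\rho$ to be closed, because
$\ell>c$ is equivalent to $\ell\ge\lfloor c\rfloor+1$.

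To put a sequence of truth assignments in this form, suppose that $\phi$ has
$m$ variables and looks at most $p$ instants back and $f$ instants ahead. The
state at instant $t$ lists the values of all variables from $t-p$ to $t+f$, so
$d=m(p+f+1)$. The letter $\rho_t$ contains the literals chosen at $t$, and
equations that identify the overlapping parts of consecutive states.
Congruences over $\Z$ can be accommodated too. With a fresh variable $q$, the
atom $\ell\equiv c\pmod e$ becomes $\ell-c=eq$, and its negation becomes
$1\le\ell-c-eq\le e-1$.

\begin{definition}
A \emph{$k$-valuation} of $\rho$ is a sequence
$\sigma=(\sigma_0,\dots,\sigma_k)$ in $S$ such that $(\sigma_t,\sigma_{t+1})$
satisfies $\rho_t$ for all $t<k$. It is \emph{persistent} if it extends to an
$n$-valuation for every $n\ge k$. A \emph{total valuation} is an infinite
sequence in $S$ that satisfies every $\rho_t$. If one exists, $\rho$ is
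\emph{feasible}.
\end{definition}

The $k$-valuations correspond to the local sequences of \cite{BFM10}, which
are the functional parts of its $k$-partial valuations. We write $\sigma|_k$
for $(\sigma_0,\dots,\sigma_k)$, and use the same notation for sets of
sequences. For a row of $\rho_t$ we abbreviate $\ell(\sigma_t,\sigma_{t+1})$
to $\ell(\sigma)$. The norm is the maximum norm.

As an example, let $d=1$, let the first $j\ge1$ letters be empty, and let all
later ones be $\{x\ge0,\ x'=x-1\}$. For $k<j$ every $k$-valuation is
persistent, because the value at instant $j$ may still be chosen according to
the bound. No $j$-valuation is persistent. Thus a persistent valuation need
not extend to a total one, and no fixed value of $k$ suffices to test
feasibility.

\section{Closed Symbolic Models}\label{sec:closed}

Throughout this section $\rho$ is closed and $S=\Z^a\times\R^b$. We start with
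a standard decomposition from mixed integer programming \cite{Mey74,Sch86}.

\begin{lemma}\label{lem:dec}
Let $P\subseteq\R^m$ be a nonempty polyhedron given by non-strict inequalities
with rational coefficients and real constants. Let $g^1,\dots,g^p$ be integer
vectors that generate its recession cone. Then $P=K+\sum_j\N g^j$ for some
compact $K\subseteq P$. Moreover, if $M\subseteq\R^m$ is closed and
$M+\Z^m=M$, then every coordinate projection of $P\cap M$ is closed.
\end{lemma}

\begin{proof}
By the Minkowski--Weyl theorem, $P=P_0+\sum_j\R_{\ge0}\,g^j$ for a polytope
$P_0$. Take $K=P_0+\sum_j[0,1]g^j$. Then $P\cap M=(K\cap M)+\sum_j\N g^j$. A
projection of this set is the sum of a compact set and a set of integer
points, so it is closed.
\end{proof}

We next describe the directions in which a valuation can be moved arbitrarily
far once its states up to instant $k$ are fixed. For $k\le n$, let $C(k,n)$ be
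the set of real sequences $r=(r_0,\dots,r_n)$ such that
\[
r_0=\dots=r_k=0,\qquad
\ell(r)\ge0\ \text{ for every row $\ell\ge c$ of }\rho_0,\dots,\rho_{n-1}.
\]
This cone is generated by finitely many integer vectors. For $k\le s\le n$ put
\[
W(k,s,n)=\Span\bigl(C(k,n)|_s\bigr).
\]
Since $C(k,n+1)|_n\subseteq C(k,n)$, these finite-dimensional spaces decrease
with $n$. They are therefore eventually equal to one space $W(k,s)$, which has
a rational basis. Let
\[
U(k,s)=\{w_s : w\in W(k,s)\}\subseteq\R^d .
\]
For $k<s$ we have $W(k+1,s)\subseteq W(k,s)$, and so
$U(k+1,s)\subseteq U(k,s)$.

\begin{definition}
An instant $k$ is \emph{critical} for $\rho$ if $U(k+1,s)\ne U(k,s)$ for every
$s>k$.
\end{definition}

Informally, the step after a critical instant makes an unbounded choice for
which no later choice can compensate. The notion depends only on the linear
forms in $\rho_k,\rho_{k+1},\dots$. It does not depend on the constants, or on
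which variables are integers.

\begin{lemma}\label{lem:count}
At most $d$ instants are critical.
\end{lemma}

\begin{proof}
Each critical instant below $s$ gives a strict inclusion in the chain
$U(0,s)\supseteq U(1,s)\supseteq\dots\supseteq U(s,s)$ of subspaces of $\R^d$.
So there are at most $d$ of them below $s$, for every $s$.
\end{proof}

At every other instant, the next state can be chosen within a bound that does
not depend on how far the valuation has to be extended.

\begin{lemma}\label{lem:succ}
Let $k$ be non-critical and let $v$ be a persistent $k$-valuation. There is a
number $B$ such that, for all sufficiently large $n$, some $n$-valuation
extends $v$ and has a state of norm at most $B$ at instant $k+1$.
\end{lemma}

\begin{proof}
Choose $s>k$ with $U(k,s)=U(k+1,s)$, and $N\ge s$ with $W(k,s,N)=W(k,s)$. Let
$P$ be the polyhedron of real sequences indexed by $0,\dots,N$ that extend $v$
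and satisfy $\rho_0,\dots,\rho_{N-1}$. It is nonempty, and its recession cone
is $C(k,N)$. Let $g^1,\dots,g^p$ be rational generators of this cone.

Since $g^j|_s\in W(k,s)$, we have $g^j_s\in U(k,s)=U(k+1,s)$. Hence there is
$w^j\in W(k+1,s)$ with $w^j_s=g^j_s$. These are rational linear conditions, so
$w^j$ can be taken rational. Multiplying $g^j$ and $w^j$ by the same positive
integer, we make both integral. The integer sequence
\[
z^j=g^j|_s-w^j
\]
vanishes at the instants $0,\dots,k$ and at $s$. Extend it by zeros after $s$.
Let $K$ be given by Lemma~\ref{lem:dec} for these generators, and let $B$
bound the norm on $K$.

Now let $n\ge N$, and let $\sigma$ be an $n$-valuation that extends $v$. Write
$\sigma|_N=u+\sum_jm_jg^j$ with $u\in K$ and $m_j\in\N$, and set
\[
\sigma'=\sigma-\sum_jm_jz^j,\qquad w=\sum_jm_jw^j\in W(k+1,s).
\]
The sequence $\sigma'$ has its states in $S$, extends $v$, and agrees with
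$\sigma$ from instant $s$ on. So it satisfies $\rho_t$ for $s\le t<n$.
Furthermore,
\[
\sigma'|_s=u|_s+w .
\]
As $w_{k+1}=0$, we obtain $\|\sigma'_{k+1}\|=\|u_{k+1}\|\le B$.

It remains to repair the rows before $s$. Suppose that $\sigma'$ violates a
row $\ell\ge c$ of $\rho_t$, with $t<s$. Since $u\in P$ satisfies this row,
$\ell(w)\ne0$. Now $w\in W(k+1,s)\subseteq W(k+1,s,n)$, so $\ell$ does not
vanish on $C(k+1,n)$. It is nonnegative there, and hence $\ell(r)>0$ for some
integer $r\in C(k+1,n)$. Add a large integer multiple of $r$ to $\sigma'$.
This repairs the row, decreases the left side of no row, and leaves the states
up to instant $k+1$ unchanged. Doing so for each of the finitely many violated
rows gives the required $n$-valuation.
\end{proof}

\begin{theorem}\label{thm:closed}
Let $\rho$ be a closed symbolic model over $\Z^a\times\R^b$, with $a+b=d$. For
every instant $k$ other than the at most $d$ critical ones, each persistent
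$k$-valuation extends to a persistent $(k+1)$-valuation. In particular, let
$\tau(\rho)$ be the least natural number greater than all critical instants.
For $k\ge\tau(\rho)$, each persistent $k$-valuation extends to a total
valuation.
\end{theorem}

\begin{proof}
Let $k$ be non-critical and let $v$ be a persistent $k$-valuation. For $n>k$,
let $E_n$ be the set of states at instant $k+1$ of the $n$-valuations that
extend $v$. These sets decrease, and they are closed by Lemma~\ref{lem:dec}.
By Lemma~\ref{lem:succ} they all meet one compact ball. So they have a common
point, and appending it to $v$ gives a persistent $(k+1)$-valuation. The
number $\tau(\rho)$ exists by Lemma~\ref{lem:count}, and from $\tau(\rho)$ on
this step can be repeated forever.
\end{proof}

The theorem has a numerical form. Let $\mu(k,n)$ be the infimum of
$\|\sigma_k\|$ over all $n$-valuations $\sigma$, with $\inf\emptyset=\infty$.
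This is the value of a finite mixed integer linear program.

\begin{corollary}
A closed symbolic model over $\Z^a\times\R^b$ is feasible if and only if
$\sup_{n\ge k}\mu(k,n)<\infty$ for every $k$.
\end{corollary}

\begin{proof}
A total valuation $\sigma$ gives $\mu(k,n)\le\|\sigma_k\|$. Conversely, take
$k=\tau(\rho)$. The sets of states at instant $k$ of the $n$-valuations are
closed, decrease with $n$, and all meet one compact ball. Any $k$-valuation
that ends in a common point of these sets is persistent, and
Theorem~\ref{thm:closed} applies.
\end{proof}

Thus, if the state at each single instant can be kept bounded as $n$ grows,
then all of them can be kept bounded together. This is the counterpart, for
linear arithmetic, of the bounded-chain condition for order constraints.

When the constraints are statistically the same at all instants, the
exceptions disappear.

\begin{corollary}\label{cor:stat}
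Consider closed symbolic models over $\Z^a\times\R^b$.
\begin{enumerate}
\item If $\rho=\alpha\beta^\omega$ and $k\ge|\alpha|$, then every persistent
$k$-valuation extends to a total one.
\item Let $\Gamma$ be a finite set of letters without strict rows, and let
$\rho$ be drawn from a shift-invariant probability measure on $\Gamma^\omega$.
Almost surely, every persistent valuation of $\rho$ extends to a total one.
\end{enumerate}
\end{corollary}

\begin{proof}
The instant $k$ is critical for $\rho$ exactly when $0$ is critical for
$\rho_k\rho_{k+1}\cdots$. In the first case, a critical $k\ge|\alpha|$ would
make every $k+j|\beta|$ critical, contrary to Lemma~\ref{lem:count}. In the
second case, each $W(k,s,n)$ depends on finitely many letters, so the event
that $k$ is critical is Borel. Its probability is the same for all $k$. By
Lemma~\ref{lem:count} these probabilities sum to at most $d$, so they are
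zero.
\end{proof}

For $S=\Z^d$, empty $\alpha$ and $|\beta|=1$, the first item is the
compactness theorem for integer loops \cite{WT26,ZZG26}.

\section{The Feasibility Criterion}\label{sec:crit}

Over a subfield $\F$ of $\R$, the limit taken in Theorem~\ref{thm:closed} may
violate a strict row or leave $\F$. We therefore apply that theorem over $\R$
to the \emph{closure} $\bar\rho$ of $\rho$, in which $>$ is replaced by $\ge$.
We then look for a suitable point in the convex set of total valuations of
$\bar\rho$.

We write $\aff$ for affine hull and $\ri$ for relative interior. A nonempty
convex set in finite dimension has a nonempty relative interior, and $\ri$
commutes with linear images \cite[Theorems~6.2 and~6.6]{Roc70}. If a linear
inequality is valid on a convex set and tight at a point of its relative
interior, then it is tight on the whole set.

An affine subspace is \emph{defined over $\F$} if it is given by equations
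with coefficients in $\F$. Equivalently, it is the affine hull of its
$\F$-points, that is, of its points with coordinates in $\F$. These points are
then dense in it. Being defined over $\F$ is preserved by intersections, and
by images and preimages under coordinate projections.

\begin{proposition}\label{prop:field}
Let $\rho$ be a symbolic model over $\F^d$, where $\F$ is a subfield of $\R$.
Suppose that for every $k$ there is a $k$-valuation of $\rho$ over $\F$ that
is persistent for $\bar\rho$ over $\R$. Then $\rho$ is feasible over $\F$.
\end{proposition}

\begin{proof}
Let $T$ be the convex set of total real valuations of $\bar\rho$. For each
$k$, apply Theorem~\ref{thm:closed} to the given valuation of index
$\max(k,\tau(\bar\rho))$. This yields $\sigma^k\in T$ such that $\sigma^k|_k$
is an $\F$-point and satisfies $\rho_0,\dots,\rho_{k-1}$, including their
strict rows.

Let $A_k$ be the affine hull of the $\F$-points of $T|_k$, and put
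\[
T_k=\{\sigma\in T : \sigma|_k\in A_k\}.
\]
The space $A_k$ is defined over $\F$, and $\aff(T_k|_k)=A_k$. The set $T_k$ is
convex and contains $\sigma^k$. Since $A_{k+1}|_k\subseteq A_k$, we have
$T_{k+1}\subseteq T_k$. For $n\ge k$ put
\[
V(k,n)=\{\sigma_n : \sigma\in T_k\},\qquad H(k,n)=\aff V(k,n).
\]
We shall find one $k$ such that $\aff(T_k|_s)$ is defined over $\F$ for all
$s\ge k$.

\smallskip\noindent
\emph{Step 1. There is $k$ such that, for every $s\ge k$, some $n\ge s$
satisfies $H(k,n)=H(s,n)$.}
Otherwise we can choose successively $k_0\le k_1\le\dots\le k_{d+1}$ such that
$H(k_{i+1},n)\subsetneq H(k_i,n)$ for all $n\ge k_{i+1}$. For $n=k_{d+1}$ this
is a chain of $d+1$ strict inclusions between nonempty affine subspaces of
$\R^d$, which is impossible. Fix such a $k$ for the rest of the proof.

\smallskip\noindent
\emph{Step 2. For every $n\ge k$ there is an affine subspace $L$, defined over
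$\F$, such that}
\begin{equation}\label{eq:hull}
\aff(T_k|_n)=\{u\in L : u_n\in H(k,n)\}.
\end{equation}
Let $P$ be the set of real $n$-valuations $u$ of $\bar\rho$ with
$u|_k\in A_k$. If $u\in P$ and $u_n=\sigma_n$ for some $\sigma\in T_k$, then
$u$ followed by the tail of $\sigma$ belongs to $T_k$. Hence
\[
T_k|_n=\{u\in P : u_n\in V(k,n)\}.
\]
Choose $u^\circ\in\ri(T_k|_n)$, so that $u^\circ_n\in\ri V(k,n)$. Define $L$
by the condition $u|_k\in A_k$ and by equality in every row that is tight at
$u^\circ$. These rows are tight on all of $T_k|_n$, which gives the inclusion
from left to right in~(\ref{eq:hull}). Conversely, let $u\in L$ with
$u_n\in H(k,n)$. For small $\varepsilon>0$, the point
$u^\circ+\varepsilon(u-u^\circ)$ lies in $P$ and its last state lies in
$V(k,n)$. So it belongs to $T_k|_n$, and $u\in\aff(T_k|_n)$.

\smallskip\noindent
\emph{Step 3. For every $s\ge k$, the space $\aff(T_k|_s)$ is defined over
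$\F$.}
Take $n\ge s$ from Step~1 and $L$ from Step~2, and let $G=\aff(T_k|_n)$. The
spaces
\[
H'=\{u_n : u\in L,\ u|_s\in A_s\},\qquad G'=\{u\in L : u_n\in H'\}
\]
are defined over $\F$. Since $\aff(T_k|_s)=G|_s$, it suffices to prove that
$G|_s=G'|_s$.

Every $\sigma\in T_s\subseteq T_k$ has $\sigma|_n\in L$ and
$\sigma|_s\in A_s$, so $\sigma_n\in H'$. Thus $H(k,n)=H(s,n)\subseteq H'$, and
$G\subseteq G'$ by~(\ref{eq:hull}).

Conversely, let $u\in G'$. There is $u'\in L$ with $u'_n=u_n$ and
$u'|_s\in A_s$. As $A_s=\aff(T_s|_s)\subseteq G|_s$, there is $u''\in G$ with
$u''|_s=u'|_s$. The affine combination $u-u'+u''$ lies in $L$, and its last
state is $u''_n\in H(k,n)$. So it lies in $G$. Its restriction to the instants
up to $s$ is $u|_s$, and therefore $u|_s\in G|_s$.

\smallskip\noindent
\emph{Step 4. Construction of the valuation.}
By Step~3, $\ri(T_k|_k)$ contains an $\F$-point. Suppose that $u$ is an
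$\F$-point of $\ri(T_k|_s)$, with $s\ge k$. Since $\ri$ commutes with
projections, $u$ has an extension in $\ri(T_k|_{s+1})$. These extensions form
a nonempty open subset of the affine space
\[
\{u'\in\aff(T_k|_{s+1}) : u'|_s=u\},
\]
which is defined over $\F$ by Step~3. So one of them is an $\F$-point. By
induction we obtain an infinite sequence $\sigma$ in $\F^d$ with
$\sigma|_s\in\ri(T_k|_s)$ for all $s\ge k$. It satisfies $\bar\rho$.

Finally, consider a strict row of $\rho_t$ and take $s>\max(t,k)$. The row is
not tight at $\sigma^s|_s$, which belongs to $T_k|_s$. Hence it is not tight
at $\sigma|_s\in\ri(T_k|_s)$. So $\sigma$ satisfies $\rho$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $D$ be $\Z$ or a subfield of $\R$, and let $\rho$ be any symbolic model
over $D^d$, with strict or non-strict rows. Then $\rho$ is feasible if and
only if it has a persistent $k$-valuation for every $k$.
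\end{theorem}

\begin{proof}
The prefixes of a total valuation are persistent. For the converse over $\Z$,
make $\rho$ closed and apply Theorem~\ref{thm:closed} with $k=\tau(\rho)$.
Over a field, a persistent valuation of $\rho$ is also persistent for
$\bar\rho$ over $\R$, so Proposition~\ref{prop:field} applies.
\end{proof}

Over these domains, then, a CLTLB($\D$) formula with linear constraints is
satisfiable exactly when one of its propositional models has a persistent
valuation of every length. Read negatively, the theorem gives a complete way
of refuting a symbolic model.

\begin{corollary}\label{cor:rank}
Under the hypotheses of Theorem~\ref{thm:main}, $\rho$ is infeasible if and
only if there are an instant $k$ and functions $f_t:D^d\to\N$, for $t\ge k$,
such that $f_{t+1}(\sigma_{t+1})<f_t(\sigma_t)$ for every $t\ge k$ and every
$(t+1)$-valuation $\sigma$.
\end{corollary}

\begin{proof}
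Such functions exclude a total valuation. Conversely, take $k$ such that no
$k$-valuation is persistent. Then no $t$-valuation with $t\ge k$ is
persistent. If $x$ is the last state of a $t$-valuation, let $f_t(x)$ be the
largest number of steps by which that valuation can be extended. This number
is finite and depends only on $t$ and $x$. Put $f_t(x)=0$ for all other
states.
\end{proof}

Termination proofs for whole programs with unbounded nondeterminism need ranks
throughout the computable ordinals \cite{AP86}. By Corollary~\ref{cor:rank},
along any one path of linear constraints, natural numbers suffice after a
finite prefix.

\section{Complexity of Feasibility}\label{sec:compl}

Let $\Gamma$ be a finite set of letters with rational constants, and let
$\Feas(\Gamma)\subseteq\Gamma^\omega$ be the set of feasible symbolic models.
Completeness is meant with respect to continuous reductions \cite{Kec95}. The
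upper bound below is effective: the set is defined by a prefix
$\forall\exists\forall$ of number quantifiers followed by a decidable property
of finitely many letters.

\begin{theorem}\label{thm:borel}
Let all variables range over $\Z$, all over $\Q$, or all over $\R$. Then
$\Feas(\Gamma)$ is a $\Pi^0_3$ set for every finite $\Gamma$. In each case
there is a set $\Gamma$ of two letters, with $d=2$, for which it is
$\Pi^0_3$-complete.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Over $\Z$ and $\Q$, Theorem~\ref{thm:main} says that
$\rho$ is feasible exactly when, for all $k$, there is a finite sequence $v$
such that, for all $n\ge k$, $v$ is a $k$-valuation that extends to an
$n$-valuation. Here $v$ ranges over a countable set, and the last property is
decidable from $\rho_0,\dots,\rho_{n-1}$.

Over $\R$ we use the following condition. For all $k$ there is an integer
$B\ge1$ such that, for all $n\ge k$, the closure $\bar\rho$ has an
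$n$-valuation $\sigma$ with
\[
\|\sigma_t\|\le B\quad(t\le k),\qquad
\ell(\sigma)\ge c+1/B\ \text{ for every strict row $\ell>c$ of }
\rho_0,\dots,\rho_{k-1}.
\]
For given $k,B,n$ this is decided by linear programming. A total valuation of
$\rho$ witnesses the condition. Conversely, fix $k$ and a suitable $B$. As $n$
grows, the prefixes $\sigma|_k$ of these valuations form a decreasing sequence
of nonempty polytopes. A common point is a $k$-valuation of $\rho$ that is
persistent for $\bar\rho$. So $\rho$ is feasible by
Proposition~\ref{prop:field}.

\emph{Lower bound.} Use variables $x,z$ and the letters
\begin{align*}
\mathsf a&=\{x\ge0,\ z\ge0,\ x'\ge x,\ z'=z+x\},\\
\mathsf b&=\{x\ge0,\ z\ge0,\ x'\ge x,\ z'=z-x-1\}.
\end{align*}
Let $h(t)$ be the number of $\mathsf a$'s minus the number of $\mathsf b$'s
among $\rho_0,\dots,\rho_{t-1}$. We claim that, over each of the three
domains,
\begin{equation}\label{eq:height}
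\rho\text{ is feasible}\iff h(t)\to+\infty .
\end{equation}

Take a total valuation. Suppose that $t<t'$ and that $h(t')\le h(i)$ whenever
$t\le i\le t'$. Match each $\mathsf a$ at a position $i\in[t,t')$ with the
first later $\mathsf b$ that brings the height back to $h(i)$. This
$\mathsf b$ is at a position $i'<t'$, and the matching is injective. A matched
pair changes $z$ by $x_i-x_{i'}-1\le-1$, and an unmatched $\mathsf b$ also
changes it by at most $-1$. Hence $z_{t'}\le z_t-1$.

If $h$ does not tend to $+\infty$, there are infinitely many consecutive
intervals $[t,t']$ of this kind. Indeed, if $\liminf h$ is finite, take as
endpoints the visits to that value after $h$ has stopped going below it. If
$\liminf h=-\infty$, take the first visits to $-1,-2,\dots$. In both cases $z$
becomes negative, a contradiction.

Now let $h\to+\infty$. There are infinitely many instants $t_1<t_2<\cdots$
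such that $h(t)>h(t_j)$ for all $t>t_j$. Put $x_t=0$ for $t<t_1$, and
$x_t=t_{j+1}$ for $t_j\le t<t_{j+1}$. Put $z_0=t_1$, and let the letters
determine the other values of $z$. Then $z_t\ge0$ for $t\le t_1$. For
$t_j<t\le t_{j+1}$ we have
\[
z_t\ge z_{t_j}+t_{j+1}\bigl(h(t)-h(t_j)\bigr)-(t-t_j)\ge z_{t_j}.
\]
So this is a total integer valuation, and (\ref{eq:height}) is proved.

The set of sequences $\alpha\in\N^\N$ that tend to infinity is
$\Pi^0_3$-complete \cite[Section~23.A]{Kec95}. Map $\alpha$ to the word whose
height moves monotonically to $\alpha(0)$, then to $\alpha(1)$, and so on,
with a factor $\mathsf{ab}$ inserted after each move. This map is continuous,
and the height tends to $+\infty$ exactly when $\alpha$ does.
\end{proof}

The condition in (\ref{eq:height}) is, up to complement, the condition on
stack heights studied for pushdown games in \cite{CDT02}. A
$\Pi^0_3$-complete set is not a Boolean combination of $\Sigma^0_2$ sets. So,
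unlike the case of $(\N,<)$, feasibility for linear constraints is not in
general recognized by a deterministic max-automaton, or even by a
deterministic Turing machine with a Muller condition.

Our letters may leave an atom undecided, whereas the symbolic valuations of
\cite{DD07,BFM14} decide every atom. For lower bounds the difference only
costs variables. Give each letter $\gamma$ a fresh variable $e_\gamma$, and
add it to the left side of each row of $\gamma$. Replace $\gamma$ by the
letter that asserts the modified rows of all letters, asserts $e_\gamma\le0$,
and denies $e_\delta\le0$ for every other letter $\delta$. The new letters
decide the same finite set of atoms, and feasibility is unchanged.

Games in which the players choose constraints are used for synthesis over
ordered data \cite{EFK21}. Define a \emph{symbolic game} by a finite set $A$
of moves, an initial letter $\gamma_*$, and a letter $\gamma_a$ for each
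$a\in A$, all with rational constants. Two players choose moves
$a_0,a_1,\dots$ in turn. The winning condition is a Boolean combination of
PLTLB properties of the play and of the feasibility of
$\gamma_*\gamma_{a_0}\gamma_{a_1}\cdots$.

\begin{corollary}\label{cor:det}
Symbolic games over $\Z^d$, over $\Q^d$ and over $\R^d$ are determined.
\end{corollary}

\begin{proof}
The winning condition is Borel by Theorem~\ref{thm:borel}, and Borel games are
determined \cite{Mar75}.
\end{proof}

\section{Limits of the Criterion}\label{sec:limits}

Theorem~\ref{thm:closed} allows integer and real variables together, and
Theorem~\ref{thm:main} allows strict rows. The two cannot be combined. Nor can
linearity be weakened to convexity.

\begin{proposition}
There are infeasible constant symbolic models $\gamma^\omega$ that have a
persistent $k$-valuation for every $k$:
\begin{enumerate}
\item over $\Z\times\R$, with linear rows, one of them strict;
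\item over $\R^3$, if $\gamma$ may be a closed convex semialgebraic relation.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first item, let $m$ be an integer variable and $y$ a real one, and
take
\[
0\le m'\le m,\qquad 0<y\le1,\qquad y'\ge2y-2(m-m').
\]
In a total valuation $m$ would be eventually constant. From then on $y$ would
at least double at each step, which is impossible. However, the values
$m_t=k+1-t$ and $y_t=1$, for $t\le k$, form a persistent $k$-valuation. To
extend it to $n$, put $m_t=0$ and $y_t=2^{t-n}$ for $k<t\le n$.

For the second item, take
\[
x\ge0,\quad w\ge0,\quad 0\le y\le1,\quad y'\ge2y,\quad (x'-x+1)^2\le yw .
\]
The last constraint, with $y,w\ge0$, is a rotated second-order cone
constraint, so the relation is closed and convex. In a total valuation $y$
would always be zero, so $x$ would decrease by one forever. However, the
values $x_t=k+1-t$ and $y_t=w_t=0$, for $t\le k$, form a persistent
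$k$-valuation. To extend it to $n$, put $x_t=0$, $y_t=2^{t-n}$ and $w_t=1/y_t$
for $k<t\le n$.
\end{proof}

In the mixed case no other Borel criterion can work either. We use two results
of Finkel on nondeterministic real-time B\"uchi automata with one counter and
zero tests. Such an automaton can accept a $\Sigma^1_1$-complete language
\cite{Fin06}. Also, the determinacy of all games whose winning set is accepted
by such an automaton is equivalent to effective analytic determinacy, which
ZFC does not prove if it is consistent \cite{Fin13}.

\begin{theorem}
Allow strict rows over the state spaces $\Z^a\times\R^b$. Then
$\Feas(\Gamma)$ is $\Sigma^1_1$-complete for some finite $\Gamma$. Moreover,
if ZFC is consistent, it does not prove that all symbolic games are
determined. Both statements also hold over the spaces $\R^d$ if quadratic
equations are allowed in addition to rows.
\end{theorem}

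\begin{proof}
The set $\Feas(\Gamma)$ is a projection of a Borel set, so it is $\Sigma^1_1$.
Let $\mathcal A$ be an automaton as above, with input alphabet $A$. It
suffices to construct letters such that $\mathcal A$ accepts $a_0a_1\cdots$
exactly when $\gamma_*\gamma_{a_0}\gamma_{a_1}\cdots$ is feasible.

Use real variables $q,c,y$, and an integer variable $b_\delta$ for each
transition $\delta$. The variable $q$ holds the control state, coded by a
rational in $[0,1]$, and $c=2^{-j}$ represents the counter value $j$. Describe
a transition $\delta$ by the following linear conditions:
\begin{itemize}
\item $q$ and $q'$ are the codes of its source and target;
\item $c=1$ if it tests for zero, and $c\le1/2$ if it tests for nonzero;
\item $c'=2^{-i}c$ if it adds $i\in\{-1,0,1\}$ to the counter;
\item $y'\ge2y$ if its source is not accepting.
\end{itemize}
The letter $\gamma_*$ sets $q'$ to the initial state and $c'$ to $1$. The
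letter $\gamma_a$ requires $0<y\le1$. It also requires the variables
$b_\delta$ of the transitions reading $a$ to be nonnegative and to sum to $1$.
Finally, for each inequality $\ell\ge e$ in the description of such a
transition $\delta$, it contains $\ell\ge e-M(1-b_\delta)$. The integer $M$ is
so large that this row holds whenever $b_\delta=0$ and all real variables lie
in $[0,1]$. Denominators are then cleared.

A total valuation selects one transition at each step, and these transitions
form a run of $\mathcal A$. The run is accepting, since otherwise $y$ would
eventually double forever. Conversely, an accepting run gives a total
valuation in which $y=2^{-j}$, where $j\ge0$ is the number of steps until the
run is next in an accepting state. Over $\R^d$, the equations
$b_\delta^2=b_\delta$ take the place of integrality.
\end{proof}

The linear structure of time is essential too. A \emph{symbolic tree} labels
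each node $u\in\{0,1\}^*$ with finitely many linear inequalities on the states
at $u$, $u0$ and $u1$. For order constraints, the criterion of \cite{CKL16}
applies to trees as well as to words.

\begin{proposition}
Over each of $\Z^2$, $\Q^2$ and $\R^2$ there is a finite set of labels, with
non-strict inequalities only, whose feasible symbolic trees form a
$\Sigma^1_1$-complete set.
\end{proposition}

\begin{proof}
The set is again a projection of a Borel set. We reduce from the
$\Sigma^1_1$-complete set of trees $\mathcal T\subseteq\N^*$ that have an
infinite branch \cite[Section~27.A]{Kec95}. Code $p=(i_1,\dots,i_m)$ by the
node $\hat p=1^{i_1}0\cdots1^{i_m}0$. With variables $r,c$, require at every
node $u$ that
\[
r_u\ge0,\qquad c_u\ge0,\qquad r_u\le r_{u0}+r_{u1},\qquad c_{u1}\le c_u-r_u .
\]
Require also $r\ge1$ at the root, and $r_{\hat p}\le0$ for every
$p\notin\mathcal T$. This labeling depends continuously on $\mathcal T$.

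In a solution, $\sum_ir_{\hat p1^i}\le c_{\hat p}$, so $r_{\hat p1^n}\to0$.
Since $r_{\hat p}\le r_{\hat p1^n}+\sum_{i<n}r_{\hat p1^i0}$, a positive value
at $\hat p$ forces a positive value at the code of some child of $p$. Starting
from the root, we obtain an infinite branch of $\mathcal T$.

Conversely, an infinite branch of $\mathcal T$ is coded by a binary path with
infinitely many zeros. Put $r=1$ on this path and $r=0$ elsewhere. The sums
$c_u=\sum_{i\ge0}r_{u1^i}$ are finite, and these values form an integer
solution.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For linear constraints over $\Z$, over $\Q$ or over $\R$, the bounded
valuations of a symbolic model determine whether it has a total one: it is
necessary and sufficient that a persistent valuation exist at every bound.
Over a finite alphabet this condition is $\Pi^0_3$, and in general no simpler
one exists. For non-strict constraints over $\Z$ or $\R$, a persistent
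valuation can fail to have a persistent extension at no more than $d$
instants. On an ultimately periodic symbolic model, all these instants precede
the loop.

Two questions remain open. We do not know whether feasibility is Borel for
finite alphabets of convex semialgebraic constraints, for which our criterion
fails. It would also be useful to find finitely presented classes of aperiodic
symbolic models on which the critical instants can be computed, so that
Theorem~\ref{thm:closed} could be applied at a known bound.

\end{document}
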